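# Learning a Stationary Point in Three Dimensions Costs a Power of the Log-Radius

Claude

*Autonomous unpublished manuscript*

***Abstract*—Let a loss on $\mathbb R^d$ be $G$-Lipschitz and $L$-smooth, and let its population risk have a minimizer of norm at most $R$. Uniform convergence of gradients yields a model whose population gradient is a small fraction of $G$ from $O(d\log\kappa)$ examples, where $\kappa=LR/G$. We ask whether a better learner can avoid paying for the radius. This is possible for convex losses. For nonconvex losses we prove that, already in dimension three and at constant accuracy, every learner needs $(\log\kappa)^{1/6-o(1)}$ examples. The learner may know the loss, reuse its examples and compute without limit. The sample complexity in each fixed dimension $d\ge3$ is therefore $(\log\kappa)^{\Theta(1)}$. On the line, $O(\log\log\kappa)$ examples suffice.**

***Index Terms*—Learning Theory, Nonconvex Learning, Stationary Points, Minimax Lower Bounds**

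## I. Introduction

The quality of a model in nonconvex learning is commonly measured by the gradient of the population risk $F$. A standard analysis compares this gradient with that of the empirical risk $F_S$, uniformly over a ball $B_R$. For Lipschitz and smooth losses, Lei [1, Theorem 1] proved, under mild conventions on the parameters, that with probability at least $1-\delta$ every $\mathbf w\in B_R$ satisfies

$$\|\nabla F(\mathbf w)-\nabla F_S(\mathbf w)\|\lesssim \frac{Gu}{n}+\Big(\frac{L_S(\mathbf w)\,u}{n}\Big)^{1/2},\qquad u=d\log(Rn)+\log\frac1\delta. \tag{1}$$

Here $n$ is the sample size and $L_S(\mathbf w)$ is the empirical second moment of the gradient. Since $R$ enters only through a logarithm, a crude bound on the iterates of an algorithm is enough to apply Eq. (1).

The logarithm comes from covering the whole ball, although a learner has to produce only one point. Sometimes this difference matters. For convex losses, a randomly tilted empirical risk minimizer has a guarantee that does not depend on smoothness [2], even where uniform convergence fails [3]. For nonconvex losses on the line, bisection replaces $\log R$ by $\log\log R$. This leads to our question: *in a fixed dimension, is the logarithm of the radius a cost of uniform convergence, or must every learner pay for it?*

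We show that every learner must pay a power of it. Our contributions are as follows.

- We construct a loss on $\mathbb R^3$ for which any learner with at most $(\log\kappa)^{1/6-o(1)}$ examples returns a model with population gradient of order $G$. To our knowledge, earlier lower bounds for unrestricted learners in fixed dimension stay bounded as $\kappa\to\infty$.
- For every sample size, we deduce a lower bound of order $G\min\{1,(\log\kappa)^{1/6-o(1)}/n\}$. It has the form of the first term in Eq. (1).
- We show how to carry out a fingerprinting argument in three dimensions, with the successive queries placed at different length scales. The main difficulty is to prevent the averaging of losses from creating stationary points that are easy to find.

Section II reviews related work and Section III fixes the setting. Section IV states the results. Section V builds the hard problem, Section VI gives the proofs, and Section VII concludes.

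## II. Related Work

We first discuss upper bounds, and then lower bounds and the techniques we borrow.

Uniform convergence of gradients was developed in [4], [5] and applied to stochastic gradient descent in [1], [6]. For convex losses, Foster et al. [7] obtained a dimension-free sample complexity that is polylogarithmic in the smoothness constant, and removed this dependence in dimension one. Areces, Duchi and Sommers [2] obtained a stationarity residual of order $\sqrt{d/n}$ for convex losses with no smoothness at all. Our result rules out such a guarantee for nonconvex losses. Tian and Royset [3] showed that uniform laws for subdifferentials fail in dimensions one and two. Their result concerns the empirical risk and does not restrict other learners.

The lower bounds of order $\epsilon^{-3}$ and $\epsilon^{-4}$ in [8] count calls to a local oracle, as do the fixed-dimensional bounds in [9], [10]. They do not apply to a learner that sees the whole loss function of each example. For such learners, the bounds we know on the gradient norm are of order $1/\sqrt n$ [7], [8], [11] and $\sqrt{\log d/n}$ [2].

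Our probabilistic argument follows the fingerprinting attacks on adaptive data analysis of Hardt and Ullman [12] and Steinke and Ullman [13], which disable training examples one after another. Biases drawn from a Beta distribution go back to Tardos [14]. In those attacks, an analyst holding secret information asks the queries. Removing this advantage is a known difficulty [15], [16]. Our learner can inspect the entire problem in advance and has to pass a single gradient test. We also use two familiar devices. One is rounding on a shifted grid, as in replicable learning [17]. The other is a large supply of random decoys, some of which agree with the whole sample, as in [3], [18].

## III. Problem Formulation

Let $\rho$ be a probability measure on a sample space $\mathcal Z$, and let $S=(z_1,\ldots,z_n)$ be drawn independently from $\rho$. For a loss $f:\mathbb R^d\times\mathcal Z\to\mathbb R_+$, put $F(\mathbf w)=\mathbb E_z[f(\mathbf w;z)]$ and $F_S(\mathbf w)=\frac1n\sum_i f(\mathbf w;z_i)$. We write $\|\cdot\|$ for the Euclidean norm and $B_R$ for the centered ball of radius $R$. The symbols $\lesssim$ and $O(\cdot)$ hide universal constants.

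**Assumption 1.** For every $z$, the function $f(\cdot;z)$ is $G$-Lipschitz and has an $L$-Lipschitz gradient.

**Assumption 2.** The risk $F$ has a global minimizer in $B_R$.

A *learner* $A$ is a possibly randomized map from samples to $\mathbb R^d$. It may depend on $f$, and its output need not lie in $B_R$. We study

$$\mathcal E_n(d,\kappa)=\sup_f\ \inf_A\ \sup_\rho\ \frac{\mathbb E\|\nabla F(A(S))\|}{G},$$

where the suprema are subject to Assumptions 1 and 2. By rescaling, this quantity depends on $G,L,R$ only through $\kappa=LR/G$.

## IV. Main Results

### A. Dimension at Least Three

**Theorem 1.** *There are universal constants $c,C>0$ with the following property. Let $d\ge3$, $n\ge2$ and*

$$\log\kappa\ge Cn^6\log^4n.$$

*Then there is a loss on a finite sample space for which Assumptions 1 and 2 hold under every distribution, and such that every learner $A$ satisfies, for some $\rho$,*

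$$\mathbb P\big\{\|\nabla F(A(S))\|\ge cG\big\}\ge 0.9 .$$

**Corollary 2.** *For $d\ge3$, $n\ge1$ and $\kappa$ larger than a universal constant,*

$$\min\Big\{1,\ \frac{(\log\kappa)^{1/6}}{n\,(\log\log\kappa)^{2/3}}\Big\}\ \lesssim\ \mathcal E_n(d,\kappa)\ \lesssim\ \Big(\frac{d\log(\kappa n)}{n}\Big)^{1/2}. \tag{2}$$

The upper bound is the known consequence of uniform convergence. For fixed $d\ge 3$ and a small fixed $\epsilon$, the two bounds show that the sample size needed for $\mathcal E_n\le\epsilon$ is $(\log\kappa)^{\Theta(1)}$.

**Remark 1** (Comparison)**.** The lower bounds in [1] concern $\sup_{\mathbf w}\|\nabla F(\mathbf w)-\nabla F_S(\mathbf w)\|$. Theorem 1 concerns the output of an arbitrary learner, so it also covers regularization, noise injection and validation on held-out data. In particular, no learner has a guarantee like Eq. (1) with $\log R$ replaced by a power of $\log\log R$, whatever dependence on $d$ is allowed. With $G=R=1$, the same statement holds for the smoothness constant $L$.

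**Remark 2** (Explanation)**.** Our loss is built from nested copies of a planar pattern. To approach a stationary point, the learner has to choose a copy at each scale. These choices reveal which training examples it has used. At regular intervals, a *gate* directs an overused example to a different continuation from the one followed by the population. Eventually no training example knows the right continuation.

Averaging two different patterns can create new stationary points, which the learner might exploit. Those created between gates lie in thin strips hidden among decoys. At a gate, the third coordinate supplies a large derivative wherever the population is divided between two continuations.

### B. Dimension One

The following elementary observation shows that Theorem 1 fails on the line.

**Proposition 3.** *Let $d=1$, $n\ge2$, $\kappa\ge3$ and $\delta\in(0,1)$. Under Assumptions 1 and 2, there is a learner such that, with probability at least $1-\delta$,*

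$$|F'(A(S))|\lesssim G\Big(\frac{\log\log\kappa+\log(n/\delta)}{n}\Big)^{1/2}.$$

## V. Construction of the Hard Problem

We write points of $\mathbb R^3$ as $\mathbf w=(\mathbf x,s)$ with $\mathbf x=(x_1,x_2)$. For a large universal constant $C_0$, set

$$\alpha=\frac{48^{-18}}{1+\log n},\qquad k=\lceil C_0n^4\log^3n\rceil,\qquad H=3nk,\qquad \Gamma=\frac{\alpha k}{24n},\qquad \eta=\frac1{96n},$$

$$\tau=\frac{10^{-4}}{H},\qquad N=\lceil400H\tau^{-n}\rceil,\qquad M=24N,\qquad \Pi=M^2,\qquad \lambda=M^{-3}.$$

Then $M\ge H^3$, and for large $C_0$ we have

$$\Gamma\ge1,\qquad 6n\exp(-2\eta^2\Gamma^2/k)\le10^{-4}. \tag{3}$$

Any error term of order $H/M$ or $n^2/M$ below is made smaller than $0.01$ by increasing $C_0$.

Fix a smooth $\chi:\mathbb R^2\to[0,1]$ that is supported in $\{\|\mathbf x\|<1/4\}$, equals one on $\{\|\mathbf x\|\le r\}$, and satisfies $\|\nabla\chi(\mathbf x)\|\le10^{-3}/\|\mathbf x\|$. For a small universal $r>0$, a slowly decreasing function of $\log\|\mathbf x\|$ has these properties. Put $r_0=r/80$.

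### A. Planar Tiles

A *configuration* consists of sets $U_1,U_2\subseteq\{4,8,\ldots,M\}$ and elements $\xi_i\in U_i$. Its *lines* are $\{x_i=u\}$ for $u\in U_i$. They are vertical for $i=1$ and horizontal for $i=2$. The two lines $\{x_i=\xi_i\}$ are its *valleys*. An *orientation* is a vector $\sigma\in\{\pm1\}^2$, and we write $\sigma\mathbf x=(\sigma_1x_1,\sigma_2x_2)$. Define

$$b_i(t)=\sum_{u\in U_i}(1-|t-u|)_+,\qquad D(t)=6+3\min\big\{1,\operatorname{dist}(t,\{0,2,\ldots,M\})\big\},$$

$$h^0(\mathbf x)=\sigma_1\big(|x_1-\xi_1|-b_1(x_1)D(x_2)\big)+\sigma_2\big(|x_2-\xi_2|-b_2(x_2)D(x_1)\big).$$

Thus each line carries a trench with a sawtooth floor. Almost everywhere,

$$\partial_1h^0=\sigma_1\operatorname{sgn}(x_1-\xi_1)-\sigma_1b_1'(x_1)D(x_2)-\sigma_2b_2(x_2)D'(x_1).$$

We have $6\le D\le9$, while $|D'|$ equals $3$ on $(-1,M+1)$ and $0$ outside. Hence $|\partial_1h^0|\le13$. In each of the following cases, $|\partial_1h^0|\ge1/2$ and its sign is as stated.

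- **(R1)** If $0<|x_1-u|<1$ for some $u\in U_1$, the sign is $\sigma_1\operatorname{sgn}(x_1-u)$.
- **(R2)** If $\operatorname{dist}(x_1,U_1)>1$, $x_1\in(-1,M+1)$ and $b_2(x_2)\ge1/2$, the sign is $-\sigma_2\operatorname{sgn}D'(x_1)$.
- **(R3)** If $\operatorname{dist}(x_1,U_1\setminus\{\xi_1\})>1$ and $b_2(x_2)|D'(x_1)|\le1/2$, the sign is $\sigma_1\operatorname{sgn}(x_1-\xi_1)$.

The symmetric rules hold for $\partial_2h^0$. Using (R1) and (R2) inside $(-1,M+1)$ and (R3) outside gives a fourth rule.

- **(R4)** Within distance $1/2$ of a line, the derivative along the line has magnitude at least $1/2$. Its sign is constant between consecutive integers and does not depend on which lines are the valleys.

A *vertex* is a point $\mathbf p\in\mathbb Z^2$ on a line. By (R1) and (R4), on the square $\|\mathbf x-\mathbf p\|_\infty<1/2$ we have $|\partial_ih^0|\ge1/2$, and the sign of $\partial_ih^0$ depends only on $\operatorname{sgn}(x_i-p_i)$. We call $\mathbf p$ *critical with orientation $\sigma'$* if this sign is $\sigma_i'\operatorname{sgn}(x_i-p_i)$ for both $i$. Otherwise one of the two derivatives has constant sign on the square. None of these signs depends on the choice of valleys. All critical vertices lie in $[-1,M+1]^2$.

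The *tile* $h$ is the convolution of $h^0$ with a fixed smooth probability density supported in the disc of radius $r_0$.

**Lemma 4.** *Every tile has the following properties.*

*(a) $\|\nabla h\|\le19$, $\|\nabla^2h\|\lesssim1$ and $\big|h(\mathbf x)-\sigma_1|x_1|-\sigma_2|x_2|\big|\le3M$.*

*(b) If $\|\mathbf x\|\ge40M$, then $\langle\nabla h(\mathbf x),\sigma\mathbf x\rangle\ge\|\mathbf x\|/4$.*

*(c) If $\mathbf p$ is critical with orientation $\sigma'$ and $r\le\|\mathbf x-\mathbf p\|\le1/4$, then $\langle\nabla h(\mathbf x),\sigma'(\mathbf x-\mathbf p)\rangle\ge\|\mathbf x-\mathbf p\|/4$.*

*Proof.* Part (a) follows from the definition and $13\sqrt2<19$.

For (b), note that $\sigma_iy_i\partial_ih^0(\mathbf y)$ equals $|y_i|$ if $|y_i|>M+1$, and is at least $|y_i|-14(M+1)$ otherwise. So $\langle\nabla h^0(\mathbf y),\sigma\mathbf y\rangle\ge\|\mathbf y\|-28(M+1)$. Averaging over $\|\mathbf y-\mathbf x\|\le r_0$ loses at most $20r_0$, which leaves at least $\|\mathbf x\|-30M$.

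For (c), we have $\langle\nabla h^0(\mathbf y),\sigma'(\mathbf y-\mathbf p)\rangle\ge\|\mathbf y-\mathbf p\|/2$ on the square around $\mathbf p$. Averaging loses at most $20r_0=r/4$. □

The next lemma shows that moving a valley between two parallel lines creates no small gradient away from the critical vertices.

**Lemma 5.** *Consider two configurations with the same three lines, and give them the same orientation. They have the same critical vertices, with the same orientations. If $\mathbf x$ is at distance greater than $1/4$ from all of these vertices, then there is a unit vector $\mathbf e$ with $\langle\nabla h(\mathbf x),\mathbf e\rangle\ge1/2$ for both tiles.*

*Proof.* The first claim was noted above. For the second, assume by symmetry that $|U_1|=2$ and $U_2=\{\xi_2\}$. It suffices to find a partial derivative to which the rules assign one sign, common to both configurations, on the disc of radius $r_0$ around $\mathbf x$. Use the first case that applies.

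1. If $\mathbf x$ is within $1/4$ of a vertex, that vertex is not critical. Take the derivative with constant sign on its square.
2. If $\mathbf x$ is within $r_0$ of a line, its coordinate along the line is more than $1/4-r_0>r_0$ away from the integers. Apply (R4).
3. If $\operatorname{dist}(x_1,U_1)<1-r_0$, apply (R1) to $\partial_1h^0$.
4. Otherwise $b_1\le2r_0$ on the disc and $|x_2-\xi_2|>r_0$. Apply (R3) to $\partial_2h^0$. □

### B. The Distributions

Consider a rooted tree made of $3n$ *rounds* followed by a level of leaves. A round consists of $k$ levels of *search nodes* and then one level of *gates*. A search node $v$ has children $va$ with $a\in\mathbb Z_6$. A gate $g$ has children $gc$ with $c\in\{0,\ldots,k\}$. Every root-to-leaf path contains $H$ search nodes, and there are at most $12^H$ leaves.

Partition $\{4,8,\ldots,M\}$ into sets $\Lambda_a$, $a\in\mathbb Z_6$, of size $N$. We regard an element of $\Lambda_a$ as a line with *label* $a$, vertical for even $a$ and horizontal for odd $a$. A line is *near* a point if their distance is less than $2$. At most two of the $6N$ lines are near any point.

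**Parameters.** The distribution $\rho$ is specified by the following parameters at each search node $v$. We draw all of them independently.

- An index $j_v$ is uniform on $\mathbb Z_6$.
- A bias $q_v$ has the distribution $\mathrm{Beta}(\alpha,\alpha)$.
- For each label $a$, a *key* $u_{v,a}$ is uniform on $\Lambda_a$.

**Examples.** Given the parameters, generate the following variables independently at all search nodes. The *type* $t_v$ equals $j_v+1$ with probability $q_v$, and $j_v$ otherwise. The *decoy set* $Y_{v,a}$ contains each element of $\Lambda_a$ independently with probability $\tau$. With $t=t_v$, the *record* at $v$ is

$$\big(t,\ \ u_{v,t},\ \ u_{v,t+1},\ \ Y_{v,t-1}\cup\{u_{v,t-1}\},\ \ Y_{v,t+2}\cup\{u_{v,t+2}\}\big). \tag{4}$$

The record defines a configuration consisting of all the lines it lists, with valleys $u_{v,t}$ and $u_{v,t+1}$. For either type, this configuration contains the keys with labels $j_v$, $j_v+1$ and $j_v+2$.

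The *score* at a gate $g$ is

$$T_g=\sum_v\mathbb I\big[a_v\notin\{t_v,t_v+1\}\big].$$

The sum runs over the $k$ search nodes above $g$ in its round, and $a_v$ labels the edge from $v$ toward $g$. Let $\bar T_g$ be the expectation of $T_g$ given the parameters.

An example *reaches* a node if $|c-T_g/\Gamma|<1$ for every edge $g\to gc$ on the path to that node. The example $z$ is the collection of records at the search nodes it reaches. These collections form a finite set $\mathcal Z$.

### C. The Loss

Fix $z$. For every node $v$ that it reaches and every orientation $\sigma$, we define functions $\Phi_v^\sigma$ and $\Xi_v^\sigma$ on $\mathbb R^3$, starting from the leaves. Let $h_*^\sigma$ be the tile of an arbitrary fixed configuration.

**Leaves.** Put $\Phi_v^\sigma=h_*^\sigma(\mathbf x)$ and $\Xi_v^\sigma=0$.

**Search nodes.** Let $h$ be the tile of the record at $v$, with orientation $\sigma$. Let $\mathbf p$ be a critical vertex with orientation $\sigma'$. Let $a$ be the label of the line of the configuration through $\mathbf p$, taking the vertical one if there are two. Put

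$$\Phi_{\mathbf p}(\mathbf x,s)=\lambda\,\Phi_{va}^{\sigma'}\big((\mathbf x-\mathbf p)/\lambda,\ s/\lambda\big),$$

and obtain $\Xi_{\mathbf p}$ from $\Xi_{va}^{\sigma'}$ in the same way. Summing over the critical vertices, define

$$\Phi_v^\sigma=h+\sum_{\mathbf p}\chi(\mathbf x-\mathbf p)\big(h(\mathbf p)+\Phi_{\mathbf p}-h\big),\qquad \Xi_v^\sigma=\sum_{\mathbf p}\chi(\mathbf x-\mathbf p)\,\Xi_{\mathbf p}. \tag{5}$$

The summands have disjoint supports.

**Gates.** Fix smooth $1$-periodic functions $\omega_0,\psi_0$ with values in $[0,1]$, whose $i$-th derivatives are $O(\eta^{-i})$ for $i=1,2$. We require that

- $\omega_0=0$ within distance $\eta/2$ of the integers, and $\omega_0=1$ at distance at least $\eta$;
- $\psi_0=0$ within distance $3\eta$ of the integers, and $\psi_0=1$ at distance at least $4\eta$.

At a gate $g$, put $\theta_1=s/\Pi$, $\theta_2=s/\Pi+T_g/\Gamma$ and

$$c(s)=\lfloor\theta_2\rfloor-\lfloor\theta_1\rfloor,\qquad \omega(s)=\omega_0(\theta_1)\omega_0(\theta_2),\qquad \psi(s)=\psi_0(\theta_1)\psi_0(\theta_2)/Z.$$

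Here $Z$ gives $\psi$ mean one over a period. Since $Z\ge1-16\eta$, we have $0\le\psi\le1+1/(3n)$. Also $|c(s)-T_g/\Gamma|<1$, so $z$ reaches the child $gc(s)$. Define

$$\Phi_g^\sigma=(1-\omega)h_*^\sigma+\omega\,\Phi_{gc(s)}^\sigma,\qquad \Xi_g^\sigma=\int_0^s(1-\psi(t))\,dt+\psi\,\Xi_{gc(s)}^\sigma. \tag{6}$$

These functions are smooth because $\omega$ and $\psi$ vanish around every jump of $c(s)$. As $1/\lambda$ is an integer, all the functions above are $\Pi$-periodic in $s$. Finally, let

$$f(\mathbf w;z)=\Phi_{\rm root}^{(1,1)}(\mathbf w)+\Xi_{\rm root}^{(1,1)}(\mathbf w)+5M.$$

The loss depends on the parameters only through $z$.

We omit orientations where they play no role, and write $\Delta_v=1-\partial_s\Xi_v$.

**Lemma 6.** *At every node,*

$$\|\nabla_{\mathbf x}\Phi_v\|\le20,\qquad|\partial_s\Phi_v|\le0.01,\qquad\|\nabla_{\mathbf x}\Xi_v\|\le0.01,\qquad|\Delta_v|\le3. \tag{7}$$

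*At a search node with a critical vertex $\mathbf p$ of orientation $\sigma'$,*

$$\langle\nabla_{\mathbf x}\Phi_v,\sigma'(\mathbf x-\mathbf p)\rangle\ge0.22\,\|\mathbf x-\mathbf p\|\qquad\text{if } r\le\|\mathbf x-\mathbf p\|\le1/4. \tag{8}$$

*At a gate,*

$$\Delta_g=\psi\,\Delta_{gc(s)}+O(n\lambda). \tag{9}$$

*The loss is nonnegative, $25$-Lipschitz and $M^{O(H)}$-smooth. Under every distribution, its risk has a minimizer in $B_{2M^2}$.*

*Proof.* We first claim that $\big|\Phi_v^\sigma-\sigma_1|x_1|-\sigma_2|x_2|\big|\le4M$ at every node. At a gate, $\Phi_g$ is a convex combination of functions with this property. At a search node, the induction hypothesis gives

$$|\Phi_{\mathbf p}|\le\sqrt2\,\|\mathbf x-\mathbf p\|+4\lambda M,$$

so $|\Phi_v-h|\le6$ and the claim follows from Lemma 4(a).

For $\|\mathbf x\|\ge40M$, each $\Phi_v^\sigma$ is a convex combination of tiles of orientation $\sigma$, with weights depending only on $s$. In this region it therefore satisfies Lemma 4(b) and $\|\nabla_{\mathbf x}\Phi_v\|\le19$.

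On the annulus in Eq. (8),

$$\nabla_{\mathbf x}\Phi_v=(1-\chi)\nabla h+\chi\nabla_{\mathbf x}\Phi_{\mathbf p}+\big(h(\mathbf p)+\Phi_{\mathbf p}-h\big)\nabla\chi .$$

The factor multiplying $\nabla\chi$ is at most $21\|\mathbf x-\mathbf p\|$ in magnitude, so the last term has norm at most $0.021$. The child is evaluated at distance at least $r/\lambda\ge40M$ from its origin. Lemma 4(b) for the child and Lemma 4(c) for $h$ now give Eq. (8). We also get $\|\nabla_{\mathbf x}\Phi_v\|\le19.021$ on the annulus. Inside the annulus the gradient is that of the child, and outside it is that of $h$. Gates take convex combinations, so the first bound in Eq. (7) follows by induction.

A search node does not increase the bound on $|\partial_s\Phi|$. A gate increases it by at most $7M|\omega'|=O(n/M)$. The total is $O(n^2/M)$.

By induction, $|\Xi_v|\le2\Pi$ at gates and $|\Xi_v|\le2\lambda\Pi=2/M$ at other nodes. A search node thus adds $O(1/M)$ to the bound on $\|\nabla_{\mathbf x}\Xi\|$, and a gate multiplies it by at most $1+1/(3n)$. The total is $O(H/M)$.

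Differentiating Eq. (6) gives $\Delta_g=\psi\Delta_{gc(s)}-\psi'\Xi_{gc(s)}$, which implies Eq. (9). At a search node, $\Delta_v$ is a convex combination of $1$ and a value of $\Delta$ at a child. Hence $|\Delta_v|\le e(1+O(n^2\lambda))\le3$. This proves Eq. (7), and with it the Lipschitz bound.

Differentiate Eqs. (5) and (6) twice. A bound $K$ on the Hessians at the children gives the bound $K/\lambda+O(1)$ at a search node and $2K+O(1)$ at a gate. So $f$ is $M^{O(H)}$-smooth.

Lastly, $\|\mathbf x\|_1\le f\le\|\mathbf x\|_1+10M$, and $f$ is $\Pi$-periodic in $s$. Every risk therefore has a minimizer with $\|\mathbf x\|_1\le10M$ and $0\le s\le\Pi$. □

## VI. Proofs of the Main Results

### A. Proof of Theorem 1

A key $u_{v,a}$ is *exposed* if it is a valley at $v$ for some training example that reaches $v$. Exposed keys have labels in $\{j_v,j_v+1,j_v+2\}$.

To each point $\mathbf w$ we associate a *walk* down the tree. It starts at the root with local coordinates $(\mathbf x,s)=\mathbf w$.

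- At a search node $v$, suppose that $\|\mathbf x-\mathbf p\|<r$ for an integer point $\mathbf p$ on an exposed key. Let $a$ be the label of that key, taking the vertical one if there are two. The walk moves to $va$ with coordinates $((\mathbf x-\mathbf p)/\lambda,s/\lambda)$. If there is no such point, it stops.
- At a gate $g$, suppose that $s/\Pi$ and $s/\Pi+\bar T_g/\Gamma$ are both more than $2\eta$ away from the integers. The walk keeps its coordinates and moves to $g\bar c$, where $\bar c=\lfloor s/\Pi+\bar T_g/\Gamma\rfloor-\lfloor s/\Pi\rfloor$. Otherwise it stops.

The walk is *lucky* if, at some search node that it visits, an unexposed key is near the local point $\mathbf x$.

**Lemma 7.** *If the walk of $\mathbf w$ is not lucky and does not arrive at a leaf, then $\|\nabla F(\mathbf w)\|\ge0.1$.*

*Proof.* Fix the parameters, $S$ and $\mathbf w$. Call a fresh example *typical* if no decoy is near the local point at any search node of the walk, and $|T_g-\bar T_g|\le\eta\Gamma$ at every gate of the walk. By Hoeffding's inequality and Eq. (3), an example is atypical with probability at most $2\tau H+10^{-4}\le10^{-3}$.

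At a gate that the walk passes, a typical example has $c(s)=\bar c$ and $\omega=1$ around $s$. So it reaches all nodes of the walk.

At a search node of the walk, its configuration consists of the three keys with labels $j_v,j_v+1,j_v+2$, one unexposed key, and decoys. Only the three keys can be near $\mathbf x$. The example's tile around $\mathbf x$, and its critical vertices within $1/4$ of $\mathbf x$, thus agree with those of one of the two configurations formed by these three keys. Lemma 5 applies to this pair.

Follow the walk until it stops, or until it visits a search node where $\mathbf x$ is at distance at least $r$ from every critical vertex of the pair. Call this node $v$.

At each earlier search node, $\|\mathbf x-\mathbf p\|<r$ for a critical vertex $\mathbf p$. The keys through $\mathbf p$ are near $\mathbf x$, so they are exposed. The child used in Eq. (5) is therefore the one chosen by the walk. Inductively, its orientation is the same for all typical examples. Since $\chi=1$ or $\omega=1$ locally at every earlier node, all typical examples satisfy

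$$\nabla\Phi_{\rm root}(\mathbf w)=\nabla\Phi_v^\sigma(\mathbf x,s)$$

with a common $\sigma$, where $(\mathbf x,s)$ are the local coordinates at $v$.

Suppose that $v$ is a search node. Then $\mathbf x$ is at distance at least $r$ from every critical vertex. This is true even if the walk stops at $v$, because a closer critical vertex would lie on an exposed key and the walk would continue. Lemma 5 or Eq. (8) provides a unit vector $\mathbf e$ in the $\mathbf x$-plane with $\langle\nabla\Phi_v^\sigma,\mathbf e\rangle\ge0.22$ for all typical examples. By Eq. (7), they satisfy $\langle\nabla f(\mathbf w;z),\mathbf e\rangle\ge0.2$.

Suppose that $v$ is a gate, so that the walk stops there. For a typical example, $\theta_1$ or $\theta_2$ is within $3\eta$ of an integer, and hence $\psi(s)=0$. Eq. (9) gives $\Delta_v=O(n\lambda)$. On the way back to the root, $\Delta$ is unchanged at search nodes and obeys Eq. (9) at gates. Thus $|\Delta_{\rm root}|=O(n^2\lambda)\le0.01$, and Eq. (7) gives $\partial_sf(\mathbf w;z)\ge0.98$. Let $\mathbf e$ be the direction of $s$.

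In both cases, $\langle\nabla F(\mathbf w),\mathbf e\rangle\ge0.2\cdot0.999-25\cdot10^{-3}\ge0.1$. □

**Lemma 8.** *For every learner, the walk of $A(S)$ is lucky or arrives at a leaf with probability at most $0.1$. The probability is over the parameters, the sample and the learner's randomness.*

*Proof.* We proceed in four steps.

**Step 1: Regular samples.** Call a search node *mixed* if the training examples that reach it show two different types. The $n$ types generated at a node, whether recorded or not, fail to coincide with probability

$$1-2\,\mathbb E[q_v^n]=1-\prod_{i=1}^{n-1}\frac{i+\alpha}{i+2\alpha}\le\alpha(1+\log n)=48^{-18}.$$

These events are independent across nodes. The probability that some root-to-leaf path has more than $H/18$ mixed nodes is therefore at most $12^H\,2^H\,48^{-H}=2^{-H}$.

For an unexposed key $u_{v,a}$, let $I_{v,a}$ be the intersection of all sets with label $a$ recorded at $v$ in $S$. If there are none, let $I_{v,a}=\Lambda_a$. This set contains the lines of $\Lambda_a$ that were generated as decoys at $v$ for all $n$ examples. Their number is binomial with mean $N\tau^n\ge400H$. By the Chernoff bound, it is below $200H$ with probability at most $e^{-50H}$. There are at most $6H\,12^H$ keys.

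Call $S$ *regular* if every path has at most $H/18$ mixed nodes and every unexposed key has $|I_{v,a}|\ge200H$. This event has probability at least $0.99$. From now on we condition on a regular $S$ and on the learner's randomness, which fixes $\mathbf w=A(S)$.

**Step 2: The posterior and lucky walks.** Whether an example reaches a node is determined by its records at the ancestors of that node. Its likelihood is therefore the product of the likelihoods of its records. It follows that the parameters at different nodes remain independent under the posterior.

At a single node, the likelihood of Eq. (4) factors into a term for $(j_v,q_v)$ and one term for each key. The probability that $Y_{v,a}\cup\{u_{v,a}\}$ equals a given set $E$ is

$$\mathbb I[u_{v,a}\in E]\ \tau^{|E|-1}(1-\tau)^{N-|E|}.$$

Hence an unexposed key is uniform on $I_{v,a}$.

The local coordinates at each depth are determined by $\mathbf w$, since $\mathbf p$ is always the nearest integer point. The event that the walk visits a given node depends only on parameters in earlier rounds. Conditional on this event, the parameters in the current round retain their posterior distribution. At most two lines are near the local point. Summing over the $H$ levels, the walk is lucky with probability at most $H\cdot2/(200H)=0.01$.

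**Step 3: A round with few mixed nodes removes an example.** Condition on the node at which the walk enters a round. Its course through the search nodes of that round is then determined by $S$ and $\mathbf w$. Suppose that it passes all $k$ of them and arrives at a gate $g$. The same $m$ training examples reach all these nodes, and $m\ge1$ because the walk uses exposed keys.

Let $v$ be one of these nodes and $a$ the label used there. Let $\pi_v$ be the probability, given the parameters, that a fresh type $t$ has $a\notin\{t,t+1\}$. Let $\hat\pi_v$ be the corresponding fraction of the $m$ examples.

If $v$ is not mixed, the $m$ examples share a type $t$. Then $a\in\{t,t+1\}$ and $\hat\pi_v=0$. By symmetry, $j_v$ equals $t$ or $t-1$ with equal posterior probability. Each of the types $t-1$ and $t+1$ thus has predictive probability $\alpha/(2(m+2\alpha))$. Exactly one of them contributes to $\pi_v$, so

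$$\mathbb E[\pi_v\mid S]-\hat\pi_v=\frac{\alpha}{2(m+2\alpha)}.$$

If $v$ is mixed, then $S$ determines $j_v$. For $a=j_v+1$ we have $\pi_v=\hat\pi_v=0$. For $a\in\{j_v,j_v+2\}$, $\pi_v$ is the probability of one of the two types. If that type occurs $i$ times, then

$$\mathbb E[\pi_v\mid S]-\hat\pi_v=\frac{i+\alpha}{m+2\alpha}-\frac im\ge-\frac{\alpha}{m+2\alpha}.$$

Call the round *good* if at most $k/6$ of these nodes are mixed. Let $\hat T_g=\sum_v\hat\pi_v$ be the average score of the $m$ examples. Since $\bar T_g=\sum_v\pi_v$, a good round satisfies

$$\mathbb E[\bar T_g\mid S]-\hat T_g\ge\frac{\alpha k}{m+2\alpha}\Big(\frac5{12}-\frac16\Big)\ge\frac{\alpha k}{8n}=3\Gamma.$$

The $\pi_v$ lie in $[0,1]$ and are independent under the posterior. By Hoeffding's inequality, $\bar T_g\ge\hat T_g+2\Gamma$ except with probability $e^{-2\Gamma^2/k}$. In that case one of the $m$ examples has $T_g\le\bar T_g-2\Gamma$. If the walk passes the gate, then

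$$\bar c>\bar T_g/\Gamma-1\ge T_g/\Gamma+1,$$

and this example does not reach the next node.

**Step 4: Counting.** By Eq. (3), with probability at least $1-10^{-4}$, every good round that the walk completes removes a training example. A walk arriving at a leaf has at most $H/18=nk/6$ mixed nodes, so at least $2n$ of its $3n$ rounds are good. This would remove more than $n$ examples, which is impossible. The total failure probability is at most $0.01+0.01+10^{-4}$. □

*Proof of Theorem 1.* By Lemmas 7 and 8, every learner has $\|\nabla F(A(S))\|\ge0.1$ with probability at least $0.9$ when the parameters are random. The same then holds for some fixed value of the parameters.

Lemma 6 gives Assumptions 1 and 2 with $G_0=25$, $L_0=M^{O(H)}$ and $R_0=2M^2$. Since $H\lesssim n^5\log^3n$ and $\log M\lesssim n\log n$,

$$\log(L_0R_0/G_0)\lesssim n^6\log^4n.$$

For large $C$ we thus have $\kappa\ge L_0R_0/G_0$. Put $\beta=R/R_0$. The loss $(G\beta/G_0)f(\mathbf w/\beta;z)$ satisfies the assumptions with $G,L,R$, and the gradient bound becomes $G/250$. For $d>3$, let the loss ignore the remaining coordinates. □

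### B. Proof of Corollary 2

Let $n_0$ be the largest sample size allowed by Theorem 1. It is of order $(\log\kappa)^{1/6}/(\log\log\kappa)^{2/3}$. For $n\le n_0$, the lower bound follows because a learner may discard examples.

For $n>n_0$, put $\pi=n_0/(10n)$. Add a null example whose loss is identically zero. Replace $\rho$ by the mixture that draws from $\rho$ with probability $\pi$ and is null otherwise. This multiplies the risk by $\pi$.

By Markov's inequality, a sample of size $n$ contains at most $n_0$ non-null examples with probability at least $0.9$. On this event, any learner for the mixture can be simulated from $n_0$ draws of $\rho$. Theorem 1 then shows that, for some $\rho$, its gradient is at least $c\pi G$ with probability at least $0.8$.

For the upper bound, rescale to $G=L=1$ and $R=\kappa$, and return a minimizer of $\|\nabla F_S\|$ over $B_\kappa$. Since $\nabla F$ vanishes somewhere in $B_\kappa$, the output has population gradient at most $2\sup_{B_\kappa}\|\nabla F-\nabla F_S\|$. A $1/n$-net of size at most $(3\kappa n)^d$ and the vector Hoeffding inequality give Eq. (2). □

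### C. Proof of Proposition 3

Rescale to $G=L=1$ and $R=\kappa$. Since $F(n\kappa)\ge\min F\ge F(0)-\kappa$, the average of $F'$ over $[0,n\kappa]$ is at least $-1/n$. As $F'\le1$, a uniform point of this interval has $F'\ge-2/n$ with probability at least $1/(n+2)$. Symmetrically, a uniform point of $[-n\kappa,0]$ has $F'\le2/n$ with at least this probability.

Draw $m=\lceil3n\log(4/\delta)\rceil$ points from each interval. With probability at least $1-\delta/2$, both lists contain such a point. Put

$$J=\lceil\log_2(2n^2\kappa)\rceil,\qquad \gamma=\Big(\frac{2\log(4(2m+J)/\delta)}{n}\Big)^{1/2}.$$

The learner evaluates $F_S'$ at all $2m$ points. It takes the first left point with negative derivative and the first right point with positive derivative, performs $J$ bisection steps, and returns an endpoint. If it ever evaluates a point with $|F_S'|\le\gamma+2/n$, it returns that point immediately.

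Consider the same procedure run with $F'$ and without early termination. It evaluates at most $2m+J$ points, and they are independent of $S$. By Hoeffding's inequality, $|F_S'-F'|\le\gamma$ at all of them with probability at least $1-\delta/2$.

On these two events, the learner sees the correct signs and follows the population run until it terminates. An early output has $|F'|\le2\gamma+2/n$. If there is none, all $2m$ initial points have $|F'|>2/n$, so the initial bracket exists. The final bracket has length at most $1/n$ and contains a zero of $F'$. The output then has $|F'|\le1/n$. □

## VII. Conclusions

The radius in the uniform convergence bound of [1] reflects a statistical cost of nonconvex learning. In every fixed dimension $d\ge3$, finding a point with a small population gradient takes $(\log\kappa)^{\Theta(1)}$ examples, even at constant accuracy and with unlimited computation. Neither convex losses nor losses on the line have this cost.

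Our bounds place the exponent between $1/6$ and $1$ and do not determine it. They also leave dimension two open, since the gates use a third coordinate. The hard loss is a worst-case construction, and it would be interesting to know which structured nonconvex losses, such as generalized linear models, admit a smaller dependence on the radius.

## References

[1] Y. Lei, "Towards better generalization bounds of stochastic optimization for nonconvex learning."

[2] F. Areces, J. C. Duchi, and M. Sommers, "Random tilts to find stationary points in stochastic convex optimization," arXiv:2609.17798, 2026.

[3] L. Tian and J. O. Royset, "Failure of uniform laws of large numbers for subdifferentials and beyond," arXiv:2511.16568, 2025.

[4] S. Mei, Y. Bai, and A. Montanari, "The landscape of empirical risk for nonconvex losses," *Annals of Statistics*, vol. 46, no. 6A, pp. 2747–2774, 2018.

[5] D. J. Foster, A. Sekhari, and K. Sridharan, "Uniform convergence of gradients for non-convex learning and optimization," in *Advances in Neural Information Processing Systems*, 2018.

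[6] Y. Lei and K. Tang, "Learning rates for stochastic gradient descent with nonconvex objectives," *IEEE Transactions on Pattern Analysis and Machine Intelligence*, vol. 43, no. 12, pp. 4505–4511, 2021.

[7] D. J. Foster, A. Sekhari, O. Shamir, N. Srebro, K. Sridharan, and B. Woodworth, "The complexity of making the gradient small in stochastic convex optimization," in *Conference on Learning Theory*, 2019.

[8] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, "Lower bounds for non-convex stochastic optimization," *Mathematical Programming*, vol. 199, pp. 165–214, 2023.

[9] S. Chewi, S. Bubeck, and A. Salim, "On the complexity of finding stationary points of smooth functions in one dimension," arXiv:2209.07513, 2022.

[10] "Finding stationary points in fixed dimension: The optimality of gradient descent and the power of randomization," arXiv:2612.42959.

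[11] R. Arora, R. Bassily, T. González, C. Guzmán, M. Menart, and E. Ullah, "Faster rates of convergence to stationary points in differentially private optimization," in *International Conference on Machine Learning*, 2023.

[12] M. Hardt and J. Ullman, "Preventing false discovery in interactive data analysis is hard," in *IEEE Symposium on Foundations of Computer Science*, 2014.

[13] T. Steinke and J. Ullman, "Interactive fingerprinting codes and the hardness of preventing false discovery," in *Conference on Learning Theory*, 2015.

[14] G. Tardos, "Optimal probabilistic fingerprint codes," *Journal of the ACM*, vol. 55, no. 2, 2008.

[15] S. Elder, "Challenges in Bayesian adaptive data analysis," arXiv:1604.02492, 2016.

[16] K. Nissim, U. Stemmer, and E. Tsfadia, "Adaptive data analysis in a balanced adversarial model," in *Advances in Neural Information Processing Systems*, 2023.

[17] R. Impagliazzo, R. Lei, T. Pitassi, and J. Sorrell, "Reproducibility in learning," in *ACM Symposium on Theory of Computing*, 2022.

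[18] S. Shalev-Shwartz, O. Shamir, N. Srebro, and K. Sridharan, "Learnability, stability and uniform convergence," *Journal of Machine Learning Research*, vol. 11, pp. 2635–2670, 2010.
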